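# The Worst-Case Price of Fixed Memory for Linear Learning Laws Under Interval Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite learning and concurrent learning identify $N$ parameters under interval excitation (IE) by keeping a fixed amount of past data. This paper studies how much is lost, in the worst case, by choosing those data online. We consider every deterministic estimator whose $p$ states are linear in the measurements, with coefficients that are arbitrary causal functions of the regressors. On some bounded regressor sequence, its error under bounded disturbances exceeds the error attainable in hindsight by a factor exponential in $N/\ln p$. The IE level kept by a data stack or a window rule suffers a loss of the same type. For $p\ge N^4$, we construct a data stack that matches the exponent up to a factor $O((\ln\ln p)^2)$ and an additive term $O(\ln N)$, for all sequences and horizons. The hard sequences are long and badly conditioned. When a minimal excitation level is known, the logarithm of the optimal loss is determined up to a constant factor in a specified parameter range. The stacks give a composite learning controller whose guaranteed convergence rate is tied to the excitation of the entire record.

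## I. Introduction

Classical adaptive laws need persistent excitation for parameter convergence. Memory-based laws need excitation on one interval only, because they store what that interval revealed. *Concurrent learning* keeps a stack of samples and exchanges its entries to increase the smallest singular value [2], [3]. The *composite learning* of Pan, Pan and Yu [1] avoids this search by integrating over a moving window and keeping the best window. Regressor extension [4], [5] stores filtered data instead. The convergence rate and disturbance bound of all these designs depend on the excitation that the memory has kept.

The IE hypothesis, however, concerns the excitation that has occurred. A sample must be kept or dropped before later samples show which parameter direction is poorly excited. It is therefore natural to ask how close a fixed memory can come to an exhaustive search over the whole record. For white disturbances and mean-square error, recursive least squares loses nothing against other linear unbiased estimators. For bounded disturbances, the usual model in robust adaptive control, the answer is very different.

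This paper answers the question for deterministic learning laws whose memory is linear in the measurements. Let $\rho(N,p)$ be the best worst-case ratio between the disturbance gain of such a law with $p$ states and the gain attainable with unlimited memory. Theorems 1 and 2 give
$$
c\,\frac{N}{\ln p}-C\;\le\;\ln\rho(N,p)\;\le\;C\,\frac{N(\ln\ln p)^2}{\ln p}+C\ln N, \tag{1}
$$
where the upper bound requires $p\ge N^4$. Thus a loss polynomial in $N$ requires $\exp(\Omega(N/\ln N))$ states. Also, a stack of raw samples nearly attains the best exponent among all linear laws. Theorem 3 treats excitation of known minimal level, and Theorem 4 gives the closed-loop consequence. The lower bounds concern the regression problem with the regressors as a given input. They do not cover memories that are nonlinear in the measurements, or controllers that inject further excitation.

Throughout, $N\ge2$, $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf 1_i$ is the $i$th coordinate vector. In bounds, $c$ and $C$ denote positive absolute constants. For a set $S$, $\operatorname{aco}S$ consists of all sums $\sum\alpha_i a_i$ with $a_i\in S$ and $\sum|\alpha_i|\le1$.

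## II. Problem Formulation

Consider the plant of [1] with a matched disturbance:
$$
\dot{\mathbf x}=\Lambda\mathbf x+\mathbf b\big(W^{*T}\Phi(\mathbf x)+u+d\big),\qquad |d(t)|\le\bar d. \tag{2}
$$
Here $\mathbf x\in\mathbb R^n$ is measured, $\mathbf b=\mathbf 1_n$, $\Phi$ is known and locally Lipschitz, and $W^*\in\mathbb R^N$ is unknown. As in [6], average the last row of (2) over the window $[(j-1)\tau_d,j\tau_d]$. This gives
$$
y_j=\phi_j^TW^*+d_j,\qquad |d_j|\le\bar d, \tag{3}
$$
where $\phi_j$ is the average of $\Phi$, and $y_j$ is computed without differentiation. Until Section IV, $(\phi_j)$ is an arbitrary given sequence.

**Definition 1.** The *excitation level* of $\phi_1,\dots,\phi_T$ is
$$
s(T):=\min_{\|\xi\|=1}\ \max_{j\le T}|\phi_j^T\xi| .
$$
For weights $w_j\ge0$ with $\sum_{j\le T}w_j=1$, put $\Theta_w:=\sum w_j\phi_j\phi_j^T$. The *best IE level in hindsight* is $\sigma^*(T):=\max_w\lambda_{\min}(\Theta_w)$.

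The sequence is of IE on $\{1,\dots,T\}$ exactly when $s(T)>0$, and $\sigma^*\le s^2$. The weights are normalized because a common factor can be absorbed in the learning gain. Weighted least squares has error at most $\bar d/\sqrt{\lambda_{\min}(\Theta_w)}$.

**Definition 2.** A *linear learning law of order $p$* is a recursion
$$
z_j=A_jz_{j-1}+B_jy_j\in\mathbb R^p,\qquad z_0=0, \tag{4}
$$
together with an estimate $\hat W_j$. The coefficients $A_j,B_j$ are arbitrary deterministic functions of $\phi_1,\dots,\phi_j$. The estimate is an arbitrary function of $z_j$ and $\phi_1,\dots,\phi_j$.

Only the states that depend on the measurements are counted. The law may remember all regressors, and terms independent of $y$ can be moved into the output map. Definition 2 includes sampled gradient laws, least squares with regressor-dependent forgetting, and linear regressor extension. It also includes every stack or window memory selected from the regressors, as in [1] and [3].

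The *disturbance gain* $G(T)$ of an estimator is the supremum of $\|W^*-\hat W_T\|/\bar d$ over all $W^*$, all $\bar d>0$ and all admissible disturbances. Every estimator has $G\ge1/s$. Indeed, if $\xi$ attains $s$, both parameters $\pm\bar d\xi/s$ are consistent with $y=0$. Conversely, any estimate consistent with all of (3) has $G\le2/s$. These are standard set-membership facts [7], and they make $1/s$ the benchmark for unlimited memory.

**Definition 3.** The *loss* of a law is the supremum of $G(T)s(T)$ over all sequences with $\|\phi_j\|\le1$ and all $T$ with $s(T)>0$. Its infimum over linear learning laws of order $p$ is $\rho(N,p)$. If only epochs with $s(T)\ge e^{-L}$ are counted, the infimum is $\rho(N,p,L)$.

## III. Learning With Fixed Memory

### A. Review of Previous Results

Three standard memories have infinite loss, even on well-excited data.

1. *Best window* [1]. Present $\mathbf 1_1\in\mathbb R^2$, then zeros for longer than the window, then $\mathbf 1_2$. Every window is singular, although $s=1/\sqrt2$.
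2. *Singular value maximization* [3]. In $\mathbb R^3$, fill the stack with $\delta\mathbf 1_2$, $\delta\mathbf 1_3$, $\mathbf 1_1$ and multiples of $\mathbf 1_1$, where $\delta$ is small. The smallest singular value is double, so no single exchange increases it. Later samples $\mathbf 1_2,\mathbf 1_3$ are rejected. Hence $G\ge1/\delta$, although $s\ge1/\sqrt3$.
3. *Least squares.* In one dimension, present $1$ and then $T$ copies of $T^{-1/2}$. Then $s=1$ and $G=(1+\sqrt T)/2$.

The closest general results come from streaming geometry, where one keeps a set $S$ such that all past points lie in $D\operatorname{aco}S$. In fixed dimension, Chan [8] obtained summaries whose size is independent of the horizon. In high dimension, Woodruff and Yasuda [9] keep $O(N\log(T\kappa))$ real points with $D=O(\sqrt{N\log(T\kappa)})$, where $\kappa$ is a condition number of the stream. The ellipsoidal method of [10] also has a logarithmic dependence on conditioning. Agarwal and Sharathkumar [11] used nearly orthogonal vectors to prove lower bounds on the approximation factor that are polynomial in $N$.

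Nearly orthogonal vectors are also the building block below. The new step is to nest them so that the losses in separate blocks of coordinates multiply.

### B. Design of a Hard Regressor Sequence

Fix a law (4). Choose $0<\mu\le1/4$ and positive integers $q,m,k$ with
$$
q\ge p/\mu^2,\qquad m\ge4\mu^{-2}\ln q,\qquad km\le N. \tag{5}
$$
There are unit vectors $v_1,\dots,v_q\in\mathbb R^m$ with $|v_i^Tv_{i'}|\le\mu$ for $i\ne i'$. To see this, take independent entries $\pm m^{-1/2}$. By Hoeffding's inequality, each pair fails with probability at most $2e^{-m\mu^2/2}\le2q^{-2}$, and a union bound applies.

Let $E_0,\dots,E_{k-1}\in\mathbb R^{N\times m}$ embed $\mathbb R^m$ in disjoint blocks of coordinates, and put
$$
\Gamma:=4k\mu^{-k},\qquad M:=\sqrt{2N}\,(2\Gamma)^{2q^{k-1}}.
$$

Traverse the complete $q$-ary tree of depth $k$ in depth-first order. The children of a node $\nu$ are $\nu1,\dots,\nu q$, and $\nu^+$ is the next node of the same depth. Each internal node receives a matrix $F_\nu\in\mathbb R^{N\times m}$ when it is entered and an index $i(\nu)$ when it is left. The first node of depth $\ell$ has $F_\nu=E_\ell$. The remaining matrices and the node vectors are
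$$
a_{\nu i}:=F_\nu v_i,\qquad F_{\nu^+}:=\Gamma\big(F_\nu-a_\nu v_{i(\nu)}^T\big). \tag{6}
$$
On reaching a leaf $\lambda$, present the regressor $a_\lambda/M$. Leaves are thereby identified with epochs.

The indices are chosen together with real sequences $h_\nu$ supported on the leaves below $\nu$. For a leaf, $h_\nu$ is its indicator. When an internal node $\nu$ is left, form $Z_\nu\in\mathbb R^{p\times q}$ as follows: its $i$th column is the current state of (4) for the input $y=h_{\nu i}$. Let $\Pi_\nu$ be the orthogonal projector onto the row space of $Z_\nu$. Its trace is at most $p$, so we can choose $i(\nu)$ with
$$
\|\Pi_\nu\mathbf 1_{i(\nu)}\|^2\le p/q\le\mu^2. \tag{7}
$$
Then set
$$
h_\nu:=\sum_{i=1}^q\big(v_i^Tv_{i(\nu)}\big)h_{\nu i}. \tag{8}
$$
Each choice uses only coefficients $A_j,B_j$ of epochs already presented, so the construction is well defined. The last $N-1$ regressors are specified in the proof.

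**Theorem 1.** *Suppose $k:=\lfloor N/\lceil64\ln(16p)\rceil\rfloor\ge1$. For every linear learning law of order $p$, there are regressors $\phi_1,\dots,\phi_T$ in the unit ball, a unit vector $\xi$ and a number $\bar d>0$ such that:*

1. *the parameters $W^*=\xi$ and $W^*=-\xi$ both give $z_T=0$ under suitable disturbances bounded by $\bar d$;*
2. *$\sqrt{\sigma^*(T)}\ge2^k\bar d/3$, and weights supported on $N$ samples achieve this bound.*

*Consequently, $\rho(N,p)\ge2^k/3$. Moreover, if $z_T$ determines $\sum w_j\phi_jy_j$ for weights $w$ that depend only on the regressors, then*
$$
\lambda_{\min}(\Theta_w)\le9\cdot4^{-k}\,\sigma^*(T). \tag{9}
$$

*Proof:* We work with any parameters satisfying (5) and specialize at the end.

Firstly, we show that the memory confuses $h_\nu$ with a small sequence. Let $\nu$ have height $r$, with leaves at height $0$. We claim that there is $\tilde h_\nu$, supported below $\nu$, such that $\|\tilde h_\nu\|_\infty\le(2\mu)^r$ and the input $h_\nu-\tilde h_\nu$ gives the zero state when $\nu$ is left. By (4), the state then stays zero for this input.

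For a leaf, take $\tilde h_\nu=h_\nu$. For an internal node, put
$$
g:=\big(v_i^Tv_{i(\nu)}\big)_{i\le q},\qquad \tilde g:=g-\mathbf 1_{i(\nu)}+\Pi_\nu\mathbf 1_{i(\nu)},\qquad \tilde h_\nu:=\sum_i\tilde g_i\tilde h_{\nu i}.
$$
By (7), $\|\tilde g\|_\infty\le2\mu$. The children have disjoint supports, so the norm bound follows. By induction, $\tilde h_{\nu i}$ and $h_{\nu i}$ give the same state when $\nu$ is left. Thus $h_\nu-\tilde h_\nu$ gives the state $Z_\nu(I-\Pi_\nu)\mathbf 1_{i(\nu)}=0$, which proves the claim. Write $h,\tilde h$ for the sequences at the root $o$.

Secondly, we find a parameter vector $X=\sum_\ell E_\ell X_\ell$ whose undisturbed output is nearly $h$. By (6), a vector $a_\nu$ of depth $\ell$ lies in blocks $0,\dots,\ell-1$. A matrix $F_\nu$ of depth $\ell$ is a positive multiple of $E_\ell$ plus a matrix with columns in those blocks. Set $X_0=v_{i(o)}$. For $\ell=1,\dots,k-1$ in turn, we can therefore choose $X_\ell$ so that the last node $\nu$ of depth $\ell$ satisfies $F_\nu^TX=(a_\nu^TX)v_{i(\nu)}$.

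Put $Y_\nu:=F_\nu^TX$ and $\beta_\nu:=a_\nu^TX$, with $\beta_o:=1$. Then (6) gives
$$
Y_\nu=\beta_\nu v_{i(\nu)}+Y_{\nu^+}/\Gamma,\qquad \beta_{\nu i}=v_i^TY_\nu, \tag{10}
$$
where $Y_{\nu^+}:=0$ for the last node of each depth.

Let $\bar Y_\ell$ be the maximum of $\|Y_\nu\|$ at depth $\ell$. Then $\bar Y_0=1$ and $\bar Y_\ell\le\bar Y_{\ell-1}+\bar Y_\ell/\Gamma$. Since $\Gamma\ge4k$, all $\bar Y_\ell\le2$. At the first node of depth $\ell$ we have $Y_\nu=X_\ell$, so $1\le\|X\|\le2\sqrt k$. Also, (10) gives
$$
\big|\beta_{\nu i}-(v_i^Tv_{i(\nu)})\beta_\nu\big|\le2/\Gamma .
$$
By (8), $h(\lambda)$ is the product of the factors $v_i^Tv_{i(\nu)}$ along the path to the leaf $\lambda$. Each factor has modulus at most one. Hence
$$
|a_\lambda^TX-h(\lambda)|\le2k/\Gamma=\mu^k/2. \tag{11}
$$

Thirdly, put $\xi:=X/\|X\|$ and finish the sequence with an orthonormal basis of $\xi^\perp$. Thus $T=q^k+N-1$. Extend $h$ and $\tilde h$ by zero, and set
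$$
y:=\frac{h-\tilde h}{M\|X\|},\qquad \bar d:=\frac{5(2\mu)^k}{4M\|X\|}.
$$
By (11) and the first step, $|y_j-\phi_j^T\xi|\le\bar d$ for all $j$, and $y$ gives $z_T=0$. The sequence $-y$ does the same for $-\xi$. This proves assertion 1.

Fourthly, we bound the regressors and the level in hindsight. Let $\bar F_\ell$ be the maximum of $\|F_\nu\|$ at depth $\ell$. From (6),
$$
\|F_{\nu^+}\|\le\Gamma(\|F_\nu\|+\bar F_{\ell-1}),
$$
so $\bar F_\ell\le(2\Gamma)^{q^\ell}\bar F_{\ell-1}$. Every leaf regressor therefore has squared norm at most $1/(2N)$.

The leaf reached by following the indices $i(\nu)$ from the root has $h=1$. By (11), its regressor $\phi_*$ satisfies $\phi_*^T\xi\ge7/(8M\|X\|)$. Give it weight $1/2$, and share the remaining weight equally among the last $N-1$ samples. For a unit vector $\chi=\alpha\xi+\chi'$ with $\chi'\perp\xi$,
$$
2\chi^T\Theta_w\chi\ge\frac{\alpha^2(\phi_*^T\xi)^2}{2}-\|\phi_*\|^2\|\chi'\|^2+\frac{\|\chi'\|^2}{N-1}\ge\frac{(\phi_*^T\xi)^2}{2}.
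$$
It follows that
$$
s(T)\ge\sqrt{\sigma^*(T)}\ge\frac{7}{16M\|X\|}\ge\frac{(2\mu)^{-k}\bar d}{3}. \tag{12}
$$
Assertion 1 gives $G(T)\ge1/\bar d$. Together with (12), this yields
$$
G(T)s(T)\ge\frac{(2\mu)^{-k}}3,\qquad \ln\frac1{s(T)}\le2q^{k-1}\ln(2\Gamma)+\ln(7N). \tag{13}
$$

Finally, take $\mu=1/4$, $q=16p$ and $m=\lceil64\ln(16p)\rceil$. This proves assertion 2 and the bound on $\rho$. If $z_T$ determines $\sum w_j\phi_jy_j$, this sum is the same for $y$ and $-y$, so it is zero. With $d_j=y_j-\phi_j^T\xi$, we obtain
$$
\xi^T\Theta_w\xi=-\sum w_j(\phi_j^T\xi)d_j\le\bar d\,(\xi^T\Theta_w\xi)^{1/2}.
$$
Thus $\lambda_{\min}(\Theta_w)\le\bar d^2$, and (12) gives (9). $\square$

On this sequence the law has error at least $1$ for one of two unit parameter vectors, while $N$ well-chosen samples give error at most $3\cdot2^{-k}$. Waiting does not help. If the regressors and disturbances vanish after $T$, the two states remain equal, so the bound also applies to asymptotically convergent laws.

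For a stack of $p$ samples, $z_T=0$ means that every kept sample has $|\phi_j^T\xi|\le\bar d$. Hence any deterministic streaming algorithm that keeps $p$ of its input points has $D\ge2^k/3$ on some stream. For such algorithms, the dependence on the stream in [9] cannot be replaced by polynomials in $N$.

### C. Data Stack Design

Suppose that a memory holds a finite set $S$ of vectors $a$, each with a number $y_a$, such that
$$
|y_a-a^TW^*|\le\bar d\quad(a\in S),\qquad \phi_1,\dots,\phi_T\in D\operatorname{aco}S. \tag{14}
$$
Choose a basis $S_0\subset S$ of $\operatorname{span}S$ with maximal volume. By Cramer's rule, every element of $S$ has coordinates in $[-1,1]$ in this basis; this is the barycentric spanner of [12]. Put $\Theta:=N^{-1}\sum_{a\in S_0}aa^T$. For every vector $\chi$,
$$
s(T)\|\chi\|\le\max_{j\le T}|\phi_j^T\chi|\le D\sum_{a\in S_0}|a^T\chi|\le ND\,(\chi^T\Theta\chi)^{1/2}. \tag{15}
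$$
Let $\hat W_T$ solve $a^T\hat W_T=y_a$ for $a\in S_0$. Then (15) gives
$$
G(T)s(T)\le ND,\qquad \lambda_{\min}(\Theta)\ge\frac{s(T)^2}{(ND)^2}\ge\frac{\sigma^*(T)}{(ND)^2} \tag{16}
$$
whenever $s(T)>0$. It remains to maintain (14) with $D$ independent of the data.

Both designs below are cascades. Each stage keeps some vectors and emits combinations in which further coordinates vanish.

*Rule A.* This rule combines Gaussian elimination with the doubling idea of [8]. Stage $\ell=1,\dots,N$ holds one pivot $f$, initially zero. On receiving $a$, it exchanges $a$ and $f$ if $|a_\ell|>2|f_\ell|$. It then emits
$$
\frac{a-\alpha f}{1+|\alpha|},\qquad \alpha:=a_\ell/f_\ell,
$$
with $0/0:=0$. The measurements undergo the same operations.

*Rule B.* A stage eliminates $m$ coordinates at once. Let $\pi$ be the projection onto them, and set
$$
R:=64m^3,\quad \varepsilon:=\frac1{8R},\quad \varepsilon':=\frac{\varepsilon}{16m},\quad \bar p:=(4/\varepsilon')^m=(2^{15}m^4)^m.
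$$
The stage keeps a list of vectors in order of arrival, each with an integer rank. Let $H$ be the set $\operatorname{aco}$ of the projections of the current entries. Two entries $a,a'$ are *$\delta$-close* if $\pi(a-a')\in\delta H$.

A *sweep at $f$* sets $r:=\operatorname{rank}(f)+1$. It visits, oldest first, the entries $a$ that are not newer than $f$ and have rank below $r$.

- If $a$ is not $\varepsilon$-close to any older entry, it is promoted to rank $r$.
- Otherwise, choose such an older entry $a'$. Write $\pi(a-a')=\sum_g\alpha_g\pi g$, summing over the list, with $\sum|\alpha_g|\le\varepsilon$. Delete $a$ and emit
$$
\omega:=\Big(a-a'-\sum_g\alpha_g\,g\Big)\Big/3. \tag{17}
$$

A new input is appended with rank $0$, and a sweep is made at it. Then, as long as some entry $f$ is $\varepsilon'$-close to an older entry, a sweep is made at $f$.

Each emitted vector has $\pi\omega=0$ and lies in $\operatorname{aco}$ of the list before the deletion. Also, $\operatorname{rank}(a')>\operatorname{rank}(a)$ in (17), because older entries are visited first.

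**Lemma 1.** *A stage of Rule B holds at most $\bar p$ vectors and processes each input in finitely many sweeps. Every input received so far lies in*
$$
2\operatorname{aco}(\text{list})+15R\operatorname{aco}(\text{emitted vectors}). \tag{18}
$$

*Proof:* When an input has been processed, the sets $\pi a+(\varepsilon'/2)H$ are disjoint and lie in $(1+\varepsilon'/2)H$. Comparing volumes in $\operatorname{span}H$ bounds the list by $(3/\varepsilon')^m$ entries. With the next input there are at most $\bar p$.

We prove (18) and the bound $\operatorname{rank}\le R$ together, by induction over the operations.

Firstly, suppose that all ranks so far are at most $R$. Fix an input, initially represented by itself with coefficient one. At each deletion, substitute
$$
a=\Big(a'+\sum_{g\ne a}\alpha_g\,g+3\omega\Big)\Big/(1-\alpha_a)
$$
in its representation. Let $\theta_g$ be the current coefficients of the entries. Put
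$$
\psi_g:=2-\operatorname{rank}(g)/R\in[1,2],\qquad \Psi:=\sum_g|\theta_g|\psi_g .
$$
Initially $\Psi=2$, and promotions do not increase $\Psi$. A deletion replaces $|\theta_a|\psi_a$ by at most
$$
|\theta_a|\,\frac{\psi_a-1/R+2\varepsilon}{1-\varepsilon}\le|\theta_a|\Big(\psi_a-\frac1{2R}\Big).
$$
Hence $\sum|\theta_g|\le2$, and the deleted coefficients have total modulus at most $4R$. The emitted vectors have coefficients of total modulus at most $12R/(1-\varepsilon)\le15R$. This proves (18). If $K$ denotes $\operatorname{aco}$ of the projections of all inputs so far, it follows that $H\subset K\subset2H$.

Secondly, we bound the ranks. For an entry $a$, let $\mathcal G_a$ be the law of $\sum\zeta_g\pi g$, where the sum runs over $a$ and the older current entries, and the $\zeta_g$ are independent standard normal variables. For a symmetric convex set $U\subset\mathbb R^m$, we use three standard facts.

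- Removing terms from the sum cannot decrease its probability of lying in $U$. This is Anderson's inequality [13].
- $\mathcal G_a(\delta U)\ge\delta^m\mathcal G_a(U)$ for $0<\delta\le1$, by rescaling the density on its support.
- If $a'$ is older than $a$, then $\mathcal G_a(U+\delta\pi(a-a'))\ge e^{-\delta^2}\mathcal G_a(U)$ for real $\delta$. To see this, shift $(\zeta_a,\zeta_{a'})$ by $(\delta,-\delta)$ and average the density ratio over $\pm\zeta$.

Let $\eta:=\varepsilon/20$, and let $K_a$ be the value of $K$ at the last promotion of $a$. We maintain, for every entry $a$ of rank $r\ge1$,
$$
\pi(a-a')\notin\tfrac{\varepsilon}{2}K_a\ \text{ for all older entries }a',\qquad \mathcal G_a(\eta K_a)\ge2^{r-R}. \tag{19}
$$
The second inequality forces $r\le R$. Deletions preserve (19). Its first part holds at every promotion because $(\varepsilon/2)K\subset\varepsilon H$. We check the second part.

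For a new input, Markov's inequality gives $\mathcal G_a(2\bar pK)\ge1/2$. Hence
$$
\mathcal G_a(\eta K)\ge\tfrac12\big(\eta/(2\bar p)\big)^m\ge2^{1-R},
$$
since $2+m\log_2(320R)+m^2\log_2(2^{15}m^4)\le64m^3$.

Now suppose that $f$, of rank $r-1\ge1$, is $\varepsilon'$-close to an older entry $f'$. Put $\Delta:=\pi(f-f')$ and consider the five sets
$$
\Big(1-\frac1{2m}\Big)\eta K_f+\frac i5\Delta,\qquad i=-2,\dots,2.
$$
They are disjoint, because $\Delta\notin10\eta K_f$ by (19). They lie in $\eta K$, because $K_f\subset K$ and $2\Delta/5\in(\eta/(2m))K$. Since $(1-1/(2m))^m\ge1/2$, we get
$$
\mathcal G_f(\eta K)\ge\tfrac52e^{-4/25}\,\mathcal G_f(\eta K_f)\ge2^{r-R}.
$$
By Anderson's inequality, the same lower bound holds for every entry promoted in this sweep. This proves (19).

Finally, a sweep at $f$ deletes or promotes $f$. The ranks are bounded, so the sweeps terminate. $\square$

**Theorem 2.** *For every regressor sequence and every $T$, property (14) is maintained by each of the following linear learning laws:*

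1. *Rule A, of order $N$, with $D=(9^N-1)/4$ and $O(N^2)$ arithmetic operations per sample;*
2. *for any $1\le m\le N$, a stack of at most $N^2(2^{15}m^4)^m$ raw samples selected by Rule B, with $D=4(10m)^{3N/m}$.*

*In particular, the upper bound in (1) holds for $p\ge N^4$.*

*Proof:* Firstly, consider Rule A. Each emission is a combination whose coefficients have total modulus one, so the disturbance bound in (14) is preserved.

After it is processed, an input to a stage has a coefficient of modulus at most $2$ on the pivot and at most $3$ on an emitted vector. At each later exchange, $|\alpha|<1/2$. The pivot coefficient is then at least halved, and an emitted vector receives at most $3/2$ times its previous modulus. The emitted vectors thus receive at most $3+\frac32(2+1+\cdots)=9$ in total. The last stage emits only zero, so (14) holds with $D=2\sum_{\ell<N}9^\ell$.

Secondly, cascade $k=\lceil N/m\rceil$ stages of Rule B, padding with zero coordinates if necessary. By Lemma 1, every sample lies in $\operatorname{aco}$ of all the lists, multiplied by
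$$
2\sum_{\ell<k}(15R)^\ell\le4(960m^3)^{k-1}\le4(10m)^{3N/m}.
$$
The lists contain at most $N\bar p$ vectors. We keep raw samples so that each listed vector lies in $\operatorname{aco}$ of the stack. By (17), after a new sample each listed vector lies in $\operatorname{aco}$ of the previous stack and that sample. A basic solution of the linear program minimizing the total modulus of its coefficients uses at most $N$ samples. Keeping these for every listed vector proves assertion 2. The selection depends only on the regressors, so the law is linear.

Finally, let $p\ge N^4$. For $p$ above an absolute constant, take
$$
m=\min\{N,\lfloor\ln p/(10\ln\ln p)\rfloor\}.
$$
Then $N^2\bar p\le p$, and (16) gives the upper bound in (1). For the remaining bounded values of $p$, use Rule A. $\square$

Rule B establishes what is achievable with a given memory. No claim is made about its running time.

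### D. Excitation of Known Minimal Level

The sequence of Theorem 1 has an extremely small level $s(T)$. The next result shows how the loss grows as the guaranteed level decreases. Its upper bound combines the determinant doubling of [12] with the merge-and-reduce method of [14].

**Theorem 3.** *There is an absolute constant $N_0$ such that, for $N\ge N_0$, $p\ge N^4$ and $p^2\le L\le e^{\sqrt N}$,*
$$
c\,\frac{\ln N\,\ln L}{\ln p}\le\ln\rho(N,p,L)\le C\,\frac{\ln N\,\ln L}{\ln p}.
$$

*Proof:* For the lower bound, take
$$
\mu=N^{-1/8},\quad q=\lceil pN^{1/4}\rceil\le p^2,\quad m=\lceil8N^{1/4}\ln p\rceil,\quad k=\Big\lfloor\frac{\ln L}{2\ln p}\Big\rfloor .
$$
Then $k\ge1$ and $km\le5N^{3/4}$, so (5) holds for large $N$. Also, $q^{k-1}\le L/p^2$ and $2\ln(2\Gamma)\le N$. By (13), $s(T)\ge e^{-L}$ and the loss is at least $(N^{1/8}/2)^k/3$. Since $k\ge\ln L/(4\ln p)$, the lower bound follows.

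For the upper bound, maintain a test basis, initially $\delta\mathbf 1_1,\dots,\delta\mathbf 1_N$ with $\delta:=e^{-L}/(4N)$. Accept a sample if one of its coordinates in this basis exceeds $2$ in modulus, and let it replace the corresponding basis vector. Each acceptance at least doubles the absolute determinant, which starts at $\delta^N$ and never exceeds one. Thus at most $N\log_2(1/\delta)\le L^2$ samples are accepted.

For every sample $\phi_j$ and every $\chi$,
$$
|\phi_j^T\chi|\le2N\max_{a\text{ accepted}}|a^T\chi|+2N\delta\|\chi\|.
$$
If $s(T)\ge e^{-L}$, this gives $s(T)\|\chi\|\le4N\max_{a\text{ accepted}}|a^T\chi|$.

Feed the accepted samples to a chain of buffers. When a buffer holds at least $\lfloor\sqrt p\rfloor$ samples, move a maximal-volume basis of their span to the next buffer and discard the rest. Each buffer reduces the number of samples by a factor of at least $p^{1/5}$. Hence the number of buffers used is $k'\le1+10\ln L/\ln p$. They hold at most $k'(\sqrt p+N)\le p$ samples.

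Each buffer costs a factor $N$ in the covering, so all accepted samples lie in $N^{k'}\operatorname{aco}$ of the stored samples. Interpolating on a maximal-volume basis, as in (15), gives $G(T)s(T)\le4N^{k'+2}$. $\square$

For example, with $p=N^a$ the optimal loss in this range is $L^{\Theta(1/a)}$.

## IV. Application to Composite Learning Control

Return to (2), and use the model reference control law of [1]. With tracking error $\mathbf e$ and $\tilde W:=W^*-\hat W$, it gives
$$
\dot{\mathbf e}=A\mathbf e+\mathbf b\big(\tilde W^T\Phi(\mathbf x)+d\big),\qquad A^TP+PA=-Q, \tag{20}
$$
where $P,Q>0$ and the reference state is bounded. Feed the data (3) to either memory of Theorem 2, and use
$$
\dot{\hat W}=\gamma\big(\mathbf e^TP\mathbf b\,\Phi(\mathbf x)+k_w\boldsymbol\epsilon\big),\qquad \boldsymbol\epsilon:=\frac1N\sum_{a\in S_0}a\,(y_a-a^T\hat W), \tag{21}
$$
with $\gamma,k_w>0$. Theorem 2 holds for every sequence, so it applies to regressors generated in feedback.

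**Theorem 4.** *Solutions of (20) and (21) exist for all $t\ge0$. Let $V:=\mathbf e^TP\mathbf e/2+\|\tilde W\|^2/(2\gamma)$. For every $T$ with $s(T)>0$ and every $t\ge T\tau_d$,*
$$
V(t)\le e^{-k_s(t-T\tau_d)}V(T\tau_d)+k_d\bar d^{\,2}/k_s,
$$
*where*
$$
k_s:=\min\Big\{\frac{\lambda_{\min}(Q)}{2\lambda_{\max}(P)},\ \frac{\gamma k_ws(T)^2}{(ND)^2}\Big\},\qquad k_d:=\frac{\|P\mathbf b\|^2}{\lambda_{\min}(Q)}+\frac{k_w}2 .
$$

*Proof:* The terms containing $\Phi$ cancel in $\dot V$. By (14) and Young's inequality, almost everywhere,
$$
\dot V\le-\tfrac14\mathbf e^TQ\mathbf e-\tfrac{k_w}2\tilde W^T\Theta\tilde W+k_d\bar d^{\,2}.
$$
Thus $V$ grows at most linearly, which excludes finite escape. The level $s$ is nondecreasing, so (16) gives $\dot V\le-k_sV+k_d\bar d^{\,2}$ for $t\ge T\tau_d$. Integration completes the proof. $\square$

The inverted pendulum of [1] has $\Phi=[\sin x_1,\ |x_2|x_2,\ e^{x_1x_2}]^T$, so $N=3$. Rule A stores three equations, needs no singular value computation, and has the worst-case factor $D=182$. If $d=0$, both errors converge exponentially once the window averages span $\mathbb R^3$, however far apart the informative windows are. Theorem 1 says nothing at this small dimension. It concerns large parameterizations, such as neural network regressors.

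## V. Conclusion

For deterministic learning laws with $p$ states that are linear in the measurements, the worst-case loss against hindsight is at least exponential in $N/\ln p$. This holds for the disturbance gain and for the retained IE level. For $p\ge N^4$, a stack of raw samples nearly matches the exponent, uniformly over the horizon and the conditioning of the data. Three questions remain open here: whether the factor $(\ln\ln p)^2$ in (1) can be removed, whether randomization helps against sequences fixed in advance, and whether robust memories that are nonlinear in the measurements can do better.
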